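# Sets of Priors That Admit Uniformly Minimax Search Plans for a Stationary Target

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the prior of a stationary target is known, the optimal allocations of search effort grow with the budget, so that one plan is optimal whenever the search is stopped. We determine when this property survives in the game where the target picks its distribution in a compact convex set $K$. The search space is finite and the nondetection laws are convex. A plan that is minimax for every budget exists for all such laws if and only if $K$ is a polytope each face of which has the affine hull of a tree. These trees are built from two operations: splitting the probability in known proportions, as in de Guenin's problem, and leaving the split to the target, as in Nakai's game. The same sets are obtained for randomized discrete looks. For a polytope, it suffices to examine the faces of dimension at most four, and four cannot be lowered. The property is therefore decidable in polynomial time when $K$ is the convex hull of a given list of rational priors. Interval bounds, ratio constraints and belief functions have the property, while no set with a curved boundary has it.

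**Keywords:** search theory; search game; uniformly optimal plan; imprecise prior; resource allocation

## NOTATIONS

- $E$: Finite set of cells
- $\Delta$: Set of probability distributions on $E$
- $K\subset\Delta$: Mixed strategies available to the target
- $\varphi(x)$: Search effort on cell $x$
- $p_x(\varphi(x))$: Conditional nondetection probability; $p(\varphi)$ is the vector of these values
- $\beta(S)$: Sum of the entries of a vector $\beta$ over the set $S$
- $\delta_x$: Unit vector of index $x$

## 1. INTRODUCTION

A searcher seldom knows in advance how long the search will last. The theory of Koopman, de Guenin and Stone [6, 15, 21] removes this difficulty for a stationary target with a known prior. Under decreasing returns there is a *uniformly optimal* plan, which adds effort progressively and is optimal at every moment. The same holds at the opposite extreme, where the target hides wherever it likes. For continuous effort this can be read from Nakai's solution [18]. For discrete looks it is a theorem of Lin and Singham [16].

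Actual knowledge usually lies between these extremes, for instance when several scenarios conflict [12]. Dambreville and Le Cadre [5] modeled such knowledge by lower and upper bounds on the mixed strategy of the target, and solved the game for a fixed budget. They concluded by calling for a general study of games with constrained mixed strategies, as a way of combining uncertainty with imprecision.

This paper determines, for finitely many cells, all the compact convex constraints under which a uniformly optimal plan exists for every family of convex nondetection laws. The two parent problems of [5] turn out to be the only building blocks.

**Definitions.** A *law* is a continuous, convex, nonincreasing function $p_x:[0,\infty)\to[0,1]$ with $p_x(0)=1$. It is *exponential* if $p_x(f)=\exp(-\omega_xf)$ with $\omega_x>0$. As in [5], the effort may be subject to bounds $\varphi_1\le\varphi\le\varphi_2$, where $\varphi_1\ge0$ is finite. "Without bounds" means $\varphi_1=0$ and $\varphi_2=\infty$.

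The target picks its distribution in a nonempty compact convex set $K\subset\Delta$. Put
$$h(q)=\max_{\alpha\in K}\alpha\cdot q,\qquad V(\varphi)=h(p(\varphi)).$$
An allocation within the bounds is *minimax* for the budget $t$ if it minimizes $V$ subject to the bounds and to $\varphi(E)=t$.

A *plan* assigns to each feasible budget $t$ an allocation $\varphi_t$ within the bounds, with $\varphi_t(E)=t$, so that every $\varphi_t(x)$ is nondecreasing in $t$. It is *uniformly minimax* if every $\varphi_t$ is minimax. Plans are 1-Lipschitz in $t$. Hence any sequence of plans with the same bounds has a subsequence converging locally uniformly to a plan.

**A failure with three cells.** Let $K$ be the segment joining $(\frac12,0,\frac12)$ to $(\frac34,\frac14,0)$. Take $\omega_x=1$, and freeze the effort on cell 3 at $\ln2$. For $0<r\le\frac14$, consider the allocation with $p(\varphi)=(r,1-r,\frac12)$.

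All priors of $K$ give it the same evaluation. The prior with weight $2r/(1-2r)$ on the second endpoint equalizes the marginal returns of cells 1 and 2. This allocation is therefore the unique minimax allocation for its budget. As $r$ decreases to 0, the budget increases while the effort on cell 2 falls to 0. No plan is uniformly minimax.

**Related work.** The question is in the spirit of Huber and Strassen [13], who showed that Neyman–Pearson tests extend to submodular (2-alternating) capacities. The class found here is strictly larger. Hellerstein and Lidbetter [11] solved games over polymatroids with applications to search. Benyamine et al. [1] characterized another kind of uniformity, over initial distributions, in robust Markov decision processes.

The closest methods come from network theory. The dual of our problem is a separable convex program over a dilate of $K$, as is a traffic equilibrium. Series–parallel structure governs signs and monotonicity in networks (Duffin [7], Milchtaich [17]). Cominetti, Dose and Scarsini [4] proved that loads are monotone in series–parallel compositions of singleton congestion games, and Fujishige et al. [9] obtained related sensitivity results for polymatroids. Chen, Wang and Yu [3] recently characterized the finite strategy families immune to the strong Braess paradox, by a series–parallel property of associated matroids.

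Our trees are a series–parallel structure of this kind, and Proposition 2 is an oriented form of classical facts [2, 7, 22]. Here, however, $K$ is an arbitrary compact convex set, and its combinatorial structure has to be derived. To our knowledge, the characterization for search, the fact that it forces a polytope, and the reduction to dimension four are new.

## 2. TREE CONSTRAINTS

**Definition.** *Trees* are subsets of $\Delta$, each with a support, defined recursively. The set $\{\delta_x\}$ is a tree with support $\{x\}$. If $Q'$ and $Q''$ are trees with disjoint supports $E'$ and $E''$, the following are trees with support $E'\cup E''$:

- the *de Guenin composition* $\theta Q'+(1-\theta)Q''$, for a fixed $0<\theta<1$;
- the *Nakai composition* $\operatorname{conv}(Q'\cup Q'')$.

In the first case chance selects the region, and in the second the target does. A single prior is a tree, and so is the simplex on any nonempty set of cells.

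A *flat* is the affine hull of a nonempty subset of $\Delta$. A *tree flat* is the affine hull of a tree. The linear span of a Nakai composition is the direct sum of the spans of its parts. For a de Guenin composition, one adds the equation $(1-\theta)\gamma(E')=\theta\gamma(E'')$. By induction, a tree flat is cut out of $\{\beta(E)=1\}$ by equations of the forms
$$\beta(x)=0\qquad\text{and}\qquad\beta(S)=\rho\,\beta(T),\tag{1}$$
where $S$ and $T$ are nonempty subsets of its support.

**Discrete looks.** Given a random infinite sequence of cells, let $N_k(x)$ count the occurrences of $x$ among its first $k$ terms. The sequence is *minimax for the deadline $k$* if it minimizes $\max_{\alpha\in K}\sum_x\alpha(x)\,\mathbb E\,p_x(N_k(x))$ among all random sequences.

**THEOREM 1:** Let $E$ be finite, and let $K\subset\Delta$ be nonempty, compact and convex. The following are equivalent.

- (a) For all laws and all bounds, a uniformly minimax plan exists.
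- (b) For all laws, some random sequence of looks is minimax for every deadline.
- (c) A uniformly minimax plan exists, without bounds, whenever each $p_x$ is a convex combination of two exponential laws.
- (d) A uniformly minimax plan exists for all exponential laws and all lower bounds $\varphi_1$, with $\varphi_2=\infty$.
- (e) $K$ is a polytope, and the affine hull of each nonempty face, $K$ included, is a tree flat.

A set with these properties is called *uniform*. For a polytope, the condition can be checked on small faces, whatever the number of cells.

**THEOREM 2:** A polytope $K\subset\Delta$ is uniform if and only if the affine hulls of its nonempty faces of dimension at most 4 are tree flats. This is false with 3 in place of 4. If $K$ is given as the convex hull of a list of rational priors, uniformity is decidable in polynomial time.

Section 3 proves (d)⇒(e)⇒(a), and Appendix A proves (a)⇒(b)⇒(c)⇒(d). Theorem 2 is proved in Section 4.

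## 3. CONDITIONS FOR UNIFORM OPTIMALITY

### 3.1. Deriving a Sign Condition

A *relation* of an affine space $A$ is a vector $v$ such that $\beta\cdot v$ is constant on $A$. This constant is its *value* $m(v)$. A nonzero relation is *elementary* if its support is minimal. Any relation supported within the support of an elementary relation is a multiple of it.

Borrowing Duffin's term [7], we call a flat *confluent* if $m(v)\,v\ge0$ for every elementary relation $v$.

**PROPOSITION 1:** Assume (d). Let $q\in\mathbb R^E$, $F=\{\beta\in K:\beta\cdot q=h(q)\}$ and $\alpha\in F$. Let $A\subset\{\beta(E)=1\}$ be an affine space through $\alpha$ such that:

- (P1) every vector whose maximum over $F$ is attained at $\alpha$ is a relation of $A$;
- (P2) every relation $v$ of $A$ satisfies, possibly after a change of sign, $h(q+\varepsilon v)=\alpha\cdot(q+\varepsilon v)$ for all small $\varepsilon>0$.

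Then $A$ is a confluent flat, and every coordinate vanishing at $\alpha$ vanishes on $A$.

**PROOF OF PROPOSITION 1:** If $\alpha(x)=0$, then (P1) applies to $-\delta_x$. This gives the last assertion. A neighborhood of $\alpha$ in $A$ therefore lies in $\Delta$, and $A$ is a flat.

Let $v$ be elementary, with support $S$ and nonzero value. Scale it so that the equality in (P2) holds and $\sigma=m(v)=\pm1$. We have $\alpha>0$ on $S$, since otherwise $v$ would be a multiple of a relation $\delta_x$ of value 0. Multiplying $q$ by a positive number and adding a constant, we may assume $0<q_x<1$ for all $x$.

We build a search problem around $\alpha$. Put $c_x=\alpha(x)$ on $S$ and $c_x=2$ elsewhere. Take exponential laws with $\omega_x=1/(c_xq_x)$, and define $\psi>0$ by $p(\psi)=q$. Then $p_x'(\psi(x))=-1/c_x$. Let $\varphi_1=0$ on $S$ and $\varphi_1=\psi$ elsewhere, and put $t=\psi(E)$.

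For a feasible $\varphi$ of budget $t$, convexity gives
$$V(\varphi)\ge\alpha\cdot p(\varphi)\ge h(q)+\sum_{x\notin S}\Big(1-\frac{\alpha(x)}2\Big)(\varphi(x)-\psi(x)).$$
The second inequality is strict unless $\varphi=\psi$ on $S$. Thus $\psi$ is the unique minimax allocation, and the plan given by (d) has $\varphi_t=\psi$.

Along some sequence $\varepsilon\downarrow0$, the quotients $(\varphi_{t-\sigma\varepsilon}-\psi)/\varepsilon$ converge. Write the limit as $(-c_xw_x)_x$. Since the plan is monotone,
$$p(\varphi_{t-\sigma\varepsilon})=q+\varepsilon w+o(\varepsilon),\qquad\sigma w\ge0,\qquad c\cdot w=\sigma.$$

The allocation $(\psi(x)-\varepsilon c_xv_x)_x$ is feasible for small $\varepsilon$ and also has budget $t-\sigma\varepsilon$. Its nondetection vector is $q+\varepsilon v+o(\varepsilon)$, so its evaluation is $h(q)+\sigma\varepsilon+o(\varepsilon)$ by (P2). The plan does at least as well, whence
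$$\beta\cdot w\le\sigma\qquad\text{for all }\beta\in F.\tag{2}$$

The vector $w$ vanishes outside $S$. For $\sigma=1$, this is because $\varphi_1\le\varphi_{t-\varepsilon}\le\psi$. For $\sigma=-1$, Eq. (2) gives $(c-\alpha)\cdot w\ge0$, while $w\le0$ and $c-\alpha$ is zero on $S$ and positive elsewhere.

Consequently $\alpha\cdot w=c\cdot w=\sigma$. By (2) and (P1), $w$ is a relation. It is supported in $S$ and has the same value as $v$, so $w=v$. Hence $\sigma v\ge0$. □

### 3.2. Inverting the Sign Condition

A point $\beta$ of a flat $A$ is *basic* if no other point of $A$ vanishes on all the cells where $\beta$ vanishes.

**PROPOSITION 2:** For a flat $A$, the following are equivalent: (i) $A$ is a tree flat; (ii) every basic point of $A$ is nonnegative; (iii) $A$ is confluent.

The proof is in Appendix B. We now deduce (d)⇒(e).

**The set $K$ is a polytope.** Assume $\dim K\ge1$, and work inside $\operatorname{aff}K$. A hyperplane $A$ is *tangent* to $K$ if it is the only supporting hyperplane at some boundary point $\alpha$. A full-dimensional closed convex set is the intersection of its tangent half-spaces [20, Theorem 18.8]. It is thus enough to show that there are finitely many tangent hyperplanes.

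Proposition 1 applies to such a pair $(A,\alpha)$, with $q=0$ and $F=K$. Indeed, a vector maximized at $\alpha$ is either constant on $K$ or defines the supporting hyperplane $A$. Conversely, a relation of $A$ is maximized or minimized over $K$ at $\alpha$.

So $A$ is a tree flat. One of its equations (1) does not hold identically on $\operatorname{aff}K$, and this equation defines $A$ there. There are finitely many equations of the first form. For the second form, $\alpha(T)>0$ by Proposition 1, and $\beta(S)-\rho\beta(T)$ keeps one sign on $K$. Hence $\rho$ is the maximum or the minimum of $\beta(S)/\beta(T)$ over $K\cap\{\beta(T)>0\}$. Each pair $(S,T)$ therefore gives at most two tangent hyperplanes.

**Its faces span tree flats.** Let $F$ be a face of the polytope $K$. Choose $q$ exposing $F$, a point $\alpha$ in the relative interior of $F$, and $A=\operatorname{aff}F$. Then (P1) is clear. If $v$ is constant on $F$, the vector $q+\varepsilon v$ still exposes $F$ for small $\varepsilon$, which gives (P2). Propositions 1 and 2 yield (e). □

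### 3.3. Variation of the Allocation with the Budget

The converse rests on the following property of trees.

**PROPOSITION 3:** Let $A$ be a tree flat, $\gamma$ a vector of its linear span, and $u$ a relation of $A$. Assume that $u_x\gamma(x)>0$ whenever $u_x\ne0$. Then every nonzero entry of $u$ has the sign of $\gamma(E)$.

**PROOF OF PROPOSITION 3:** The vector $u$ vanishes outside the support of the tree. If $u\ne0$, then $m(u)\gamma(E)=\gamma\cdot u>0$, so $m(u)$ and $\gamma(E)$ have the same sign.

We use induction, the case of one cell being clear. Let $u'$ and $\gamma'$ be the restrictions to one part $A'$ of the last composition, and suppose $u'\neq0$. They satisfy the hypotheses for $A'$. The nonzero entries of $u'$ thus have the sign of $\gamma'(E)$, which is also the sign of the value of $u'$ on $A'$. In a de Guenin composition, $\gamma'(E)$ is a positive multiple of $\gamma(E)$. In a Nakai composition, the value of $u'$ on $A'$ is $m(u)$. The claim follows in both cases. □

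We now prove (e)⇒(a). Assume first that the laws are strictly convex and strictly decreasing.

**Dual parameter.** For $b\ge0$, let $\Phi_x(b)$ be the unique minimizer of $b\,p_x(f)+f$ between $\varphi_1(x)$ and $\varphi_2(x)$. Adding the optimality inequalities for two values of $b$ shows that $\Phi_x$ is nondecreasing.

For $s\ge0$, consider the game with evaluation $s\,\alpha\cdot p(\varphi)+\varphi(E)$, where $\alpha\in K$ and $\varphi_1\le\varphi\le\varphi_2$. Allocations of total greater than $\varphi_1(E)+s$ are dominated by $\varphi_1$, so there is a saddle point $(\alpha_s,\psi_s)$. It satisfies
$$\psi_s(x)=\Phi_x(s\,\alpha_s(x)).\tag{3}$$
Since the best reply to $\alpha_s$ is unique, $\psi_s$ is the unique minimizer of $sV(\varphi)+\varphi(E)$. It is therefore continuous in $s$ and minimax for its own budget. Moreover $\psi_0=\varphi_1$.

**Variation within a face.** For $s>0$, let $F_s$ be the face containing $\alpha_s$ in its relative interior. The vector $p(\psi_s)$ is maximized at $\alpha_s$, so it is a relation of $\operatorname{aff}F_s$.

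Suppose $0<s<s'$ and $F_s=F_{s'}$. Put
$$u=p(\psi_s)-p(\psi_{s'}),\qquad\gamma=s'\alpha_{s'}-s\,\alpha_s.$$
By (3), $u_x\ne0$ implies $u_x\gamma(x)>0$. Also $\gamma(E)=s'-s>0$. Proposition 3 gives $u\ge0$, that is, $\psi_s\le\psi_{s'}$.

**Variation across faces.** Suppose $\psi_a(x)>\psi_b(x)$ for some $a<b$. For each level $y$ strictly between these numbers, let $s(y)$ be the first $s>a$ with $\psi_s(x)=y$. By continuity, $s(y)$ is strictly decreasing in $y$. There are finitely many faces, so two levels give the same face. This contradicts the preceding paragraph.

Thus $\psi_s$ is nondecreasing. If its total is unbounded, indexing by the total gives a uniformly minimax plan. Otherwise $\psi_s$ increases to a limit $\psi_\infty$. Since $V(\psi_s)\le V(\varphi)+\varphi(E)/s$, this limit minimizes $V$ over all allocations within the bounds. Any remaining effort may then be added arbitrarily.

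For general laws, apply this result to $(1-\varepsilon)p_x(f)+\varepsilon\exp(-f)$. This changes $V$ by at most $\varepsilon$, so a limit of the resulting plans is uniformly minimax. □

## 4. RECOGNITION ALGORITHM

### 4.1. Reduction to the Small Faces

Say that a polyhedron $Z\subset\mathbb R_+^J$ is *of sum type* if it has dimension $|J|$ and each facet has an equation $z(X)=\rho$ with $X\subset J$. For a proper face $G$, let $B(G)$ be the union of the sets $X$ of the facets containing $G$. Each $\delta_i$ with $i\notin B(G)$ is a direction of $\operatorname{aff}G$.

**PROPOSITION 4:** Let $Z$ be of sum type, with $|J|\ge3$, and let $r>0$. Then $Z$ has a face $G$ of dimension 1 or 2 on which $z(J)$ is not constant and $z(B(G))$ is not identically $r$.

**PROOF OF PROPOSITION 4:** Suppose not. Choose $T\ne r$ such that the hyperplane $z(J)=T$ meets the interior of $Z$ and contains no vertex. Let $\Pi$ be the section, which is a polytope. Its vertices and edges are the traces of faces $G$ of dimensions 1 and 2 on which $z(J)$ varies.

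For such a face, the set $C=J\setminus B(G)$ is nonempty and has at most $\dim G$ elements. On the trace, $z(C)=T-r$. For a vertex of $\Pi$ we thus have $C=\{j\}$, and we call $j$ its *label*.

For an edge, $C$ contains the labels of both ends. If $|C|=1$, the labels agree. If $C=\{i,j\}$, the edge is parallel to $\delta_i-\delta_j$, and $(z_i,z_j)$ takes the values $(T-r,0)$ and $(0,T-r)$ at its ends.

So every neighbor of a vertex labeled $j$ either has label $j$ or has $z_j=0$. In particular, a vertex labeled $j$ maximizes $z_j$ on $\Pi$. It can be reached from any vertex by a path along which $z_j$ never decreases. If the initial vertex has another label, consider the vertex preceding the first label $j$ on the path. It has $z_j=0$, and hence so does the initial vertex.

If $I$ is the set of labels that occur, it follows that $z(I)=T-r$ on $\Pi$, hence on the whole hyperplane $z(J)=T$. This forces $I=J$ and $r=0$, a contradiction. □

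We now prove the first assertion of Theorem 2. Let $F$ be a face of least dimension $d$ whose hull $A$ is not a tree flat, and suppose $d\ge5$. Put $P=\{1,\dots,d\}$. By Proposition 2, the basic points of the hull of any proper face of $F$ are nonnegative.

Call a line *basic* if it is the intersection of $A$ with some coordinate hyperplanes. Since $F$ is bounded, such a line crosses the hull of some facet at a single point, which is basic for that hull. Therefore *every basic line meets $\Delta$*.

**Coordinates.** By Proposition 2, some cell coordinate $\eta$ is negative at a basic point of $A$. Among the finitely many basic points, choose $O$ minimizing $\eta$. Choose $d$ cell coordinates $\xi_1,\dots,\xi_d$ that vanish at $O$ and form an affine coordinate system of $A$.

The axes are basic lines and meet $\Delta$, so $\eta$ increases along each of them. After multiplying these cell coordinates by positive constants,
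$$\eta=\xi(P)-1.$$
In particular, axis $i$ meets $\Delta$ only at points with $\xi_i\ge1$.

**Facets.** The hull $H$ of a facet of $F$ does not contain $O$, since $O$ would be basic for $H$. So $H$ has an equation $\lambda\cdot\xi=1$. Its intersections with the axes give $0\le\lambda_i\le1$.

If $\lambda_i\ne\lambda_j$, then $H$ crosses the basic line on which $\eta=0$ and $\xi$ is supported in $\{i,j\}$. The crossing point is nonnegative, so $\max(\lambda_i,\lambda_j)=1$. Hence $\lambda$ is constant on $X=\{i:\lambda_i<1\}$. The equation of $H$ is thus either $\eta=0$ or
$$\xi(X)=\rho\,\eta,\qquad X\neq\emptyset,\quad\rho\ge1.\tag{4}$$

**A decreasing coordinate.** The total probability is constant, so some cell coordinate $\zeta$ decreases along the first axis. It is positive at $O$, because that axis meets $\Delta$. Rescale it as $\zeta=1-c\cdot\xi$, with $c_1>0$.

Every axis meets $\Delta$, so $c_i\le1$. If $c_i<0$, the point of axis $i$ where $\zeta=0$ is basic and has $\eta<-1$, against the choice of $O$. Putting $a_i=1-c_i$, we get
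$$\zeta=a\cdot\xi-\eta,\qquad0\le a_i\le1,\qquad a_1<1.$$

Let $J$ be the support of $a$. It is nonempty, since $\zeta\ge0$ and $\eta>0$ in the relative interior of $F$. If $a$ were not constant on three indices of $J$, the points with $\eta=\zeta=0$ and $\xi$ supported on these indices would form a basic line missing $\Delta$. Therefore
$$|J|\ge3\ \Longrightarrow\ a\text{ has a constant value }1/r\text{ on }J.\tag{5}$$

**Change of variables.** The linear span of $F$ has coordinates $(\xi,\eta)$, and the total mass is $\xi(P)-\eta$. Let $Z$ be the section $\eta=1$ of the cone over $F$, with coordinates $z=\xi/\eta$. Its faces correspond to the faces of $F$ not contained in $\eta=0$. By (4), $Z$ is of sum type with all $\rho\ge1$. Also $a\cdot z\ge1$ on $Z$.

For a proper face $G$ of $Z$, the nonnegativity of basic points gives two rules.

- (R1) Suppose $z$ is singled out in $\operatorname{aff}G$ by some equations $z_i=0$, and possibly $a\cdot z=1$. If $z(P)\ne1$, then $z\ge0$ and $a\cdot z\ge1$.
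- (R2) Suppose $y$ is singled out, up to scale, among the directions of $\operatorname{aff}G$ by some equations $y_i=0$, and possibly $a\cdot y=0$. If $y(P)\ne0$, then $y\ge0$ or $y\le0$.

Indeed, $(z,1)$ and $(y,0)$ become basic points when divided by their masses.

**The sum over $B(G)$.** Let $B=B(G)$, and let $D$ be the set of nonnegative points of $\operatorname{aff}G$ supported in $B$. It is a polytope containing the projection of $G$ on $\mathbb R^B$.

An edge direction $y$ of $D$ has $y(X)=0$ for every facet containing $G$. These sets $X$ cover $B$, so $y$ has entries of both signs. By (R2), $y(P)=0$. Hence $z(B)$ has a constant value $b(G)\ge1$ on $D$ and on $G$.

Let $g$ be a vertex of $D$, and assume $b(G)>1$. Rule (R1) gives
$$a\cdot g\ge1.\tag{6}$$
If moreover $i\in J\setminus B$, apply (R1) to the point $g-\frac{a\cdot g-1}{a_i}\delta_i$. It is nonnegative or has total 1, so
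$$a\cdot g=1\qquad\text{or}\qquad a\cdot g-1=a_i\,(b(G)-1).\tag{7}$$

**CASE I: $J=P$.** Here $r>1$ in (5), since $a_1<1$. Equation (7) shows that $b(G)\in\{1,r\}$ whenever $B(G)\ne P$.

We claim that $b(G)=1$ forces $G$ to have codimension at most 2. Every proper face containing $G$ also has $b=1$. Consider a face $R\supset G$ of codimension 2, lying in two facets with sets $X\ne X'$. On $R$,
$$z(X)=z(X')=z(X\cup X')=1,$$
so $z_j=0$ for every $j$ in the symmetric difference of $X$ and $X'$. Since $z_j=0$ does not define a facet, $R=Z\cap\{z_j=0\}$.

If $G$ lay in a face of codimension 3, the facets around that face would form a cycle. An index $j$ whose membership in $X$ changes at one step of the cycle must change at another. Two distinct faces would then equal $Z\cap\{z_j=0\}$. This proves the claim.

Since $d\ge5$, a face of dimension 1 or 2 has codimension at least 3. If $z(P)$ varies on it, then $B(G)\ne P$, and so $b(G)=r$. This contradicts Proposition 4.

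**CASE II: $J\ne P$.** We first show that no facet set $X$ contains both some $j\in J$ and some $k\notin J$.

- If $\rho>1$, the vertex $g=\rho\delta_k$ violates (6).
- If $\rho=1$ and $J\subset X$, then $1\le a\cdot z\le1-z_k$ on the facet. So $z_k=0$ there, which is impossible.
- If there is $i\in J\setminus X$, the direction $\delta_j-\delta_k-(a_j/a_i)\delta_i$ violates (R2).

Thus $Z=Z'\times Z''$, where $Z'\subset\mathbb R_+^J$ and $Z''\subset\mathbb R_+^{P\setminus J}$ are of sum type.

For a proper face $G''$ of $Z''$, Eq. (6) shows that $b(Z'\times G'')=1$, since $a\cdot g=0$. By Proposition 4, $\dim Z''\le2$. Hence $|J|\ge3$, and (5) applies.

Let $z''$ be a vertex of $Z''$. Its total is 1, by the preceding paragraph. Let $G'$ be a proper face of $Z'$ on which $z(J)$ varies, and put $G=G'\times\{z''\}$. Then $z(B(G'))$ has the constant value $b'=b(G)-1\ge1$ on $G'$, so $B(G')\ne J$. Equation (7) reads $b'/r=1$ or $b'/r-1=b'/r$. So $b'=r$, which contradicts Proposition 4 for $Z'$.

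Both cases are impossible, and $d\le4$. □

### 4.2. Dimension Four Is Needed

Take six cells, write $\beta_i=\beta(i)$, and put $P=\{1,2,3,4\}$. Define $K$ by
$$\beta(E)=1,\qquad\beta(P)-\beta_5=\tfrac15,\qquad3\beta_5\le\beta(P)\le4\beta_5,$$
$$\max(\beta_1,\beta_2)\le\beta_5\le\beta_1+\beta_2\le\tfrac32\beta_5\le\beta_1+\beta_2+\min(\beta_3,\beta_4).$$
These constraints imply $\beta\ge0$. All the inequalities are strict at $(12,12,23,23,20,160)/250$, so $\dim K=4$. The second equation is an elementary relation with mixed signs and nonzero value. Hence $K$ is not uniform.

On a proper face, the tight inequalities have the form $\beta(X)=\rho\beta_5$ with $X\subset P$. The sets $\{1\}$ and $\{2\}$ cannot both be tight, and neither can $\{1,2,3\}$ and $\{1,2,4\}$. So the tight sets form a chain.

The successive differences of this chain, starting from the empty set, have masses proportional to $\beta_5$. A difference of mass zero is a single cell, which we discard. Let $Q_0$ be the de Guenin composition of cell 5 with the simplices on the other differences, in these proportions. Let $X$ be the largest tight set, with coefficient $\rho$. There are three cases.

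- If $X=P$, the masses of $Q_0$ and of cell 6 are fixed.
- If $\rho=1$, then $\beta(P\setminus X)=\frac15$, and the remaining mass is shared freely between $Q_0$ and cell 6.
- If $\rho=\frac32$, then $\beta_6=4\beta(P\setminus X)$. The mass is shared freely between $Q_0$ and a de Guenin composition of cell 6 with the simplex on $P\setminus X$.

In each case the hull of the face is a tree flat. So the faces of dimension at most 3 do not reveal the failure. □

### 4.3. The Whole Test

Let $K$ be the convex hull of a list of rational priors.

i. For each set of at most five listed priors, find the smallest face containing it. A listed prior belongs to this face exactly when it can receive positive weight in a convex representation of the barycenter of the set. This is decided by a linear program.

ii. If the face has dimension $d\le4$, compute the basic points of its hull by setting $d$ coordinates to zero in all possible ways.

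iii. Declare $K$ uniform if all the basic points found are nonnegative.

Every face of dimension at most 4 occurs in step i. The test is correct by Proposition 2 and Section 4.1, and it solves polynomially many rational linear programs and linear systems. This completes the proof of Theorem 2. □

## 5. RESULTS FOR USUAL MODELS

### 5.1. Some Examples

**Bounds and ratios.** Let a nonempty $K\subset\Delta$ be defined by bounds $\alpha_1\le\alpha\le\alpha_2$, together with any constraints $\alpha(x)\le r_{xy}\alpha(y)$, $r_{xy}>0$. Then $K$ is uniform.

Indeed, on a given face, discard the cells that vanish identically and link the others by the tight ratio constraints. Each connected component has fixed internal proportions. A component containing a tight bound has fixed mass, and the others share the remaining mass freely. This describes a tree flat.

In particular, the game of [5] has a uniformly minimax plan, since its total probability can be normalized to 1. This remains true when the prior is also required to be monotone, or unimodal with a given mode.

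**Belief functions and capacities.** Let $\nu$ be a nondecreasing submodular set function with $\nu(\emptyset)=0$ and $\nu(E)=1$. Its *core*, defined by $\alpha(E)=1$ and $\alpha(S)\le\nu(S)$ for all $S$, is uniform.

The sets that are tight on a face are closed under intersection and include $E$. Their indicators therefore span the functions constant on the blocks of a partition. The hull of the face fixes the mass of each block and nothing else. After discarding null cells, it is the hull of a de Guenin composition of simplices.

This covers a target that is assigned a random nonempty region of known distribution and then moves freely inside it. In that case $\nu(S)$ is the probability that the region meets $S$.

**Curved sets.** No set other than a polytope is uniform. On at least three cells, this excludes the Kullback–Leibler, $\chi^2$ and Euclidean balls of small positive radius around a positive prior.

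**A known mean.** Let $K=\{\alpha\in\Delta:\alpha\cdot g=\mu\}$, with $\min g<\mu<\max g$. Suppose some $g_x\ne\mu$ lies strictly between $\min g$ and $\max g$. Then $(g_y-g_x)_y$ is an elementary relation with mixed signs and nonzero value, so $K$ is not uniform.

**Two scenarios.** Let $\alpha\ne\alpha'$. The segment $[\alpha,\alpha']$ is uniform if and only if the ratio $\alpha'/\alpha\in[0,\infty]$ is constant on $\{\alpha'>\alpha\}$ and constant on $\{\alpha'<\alpha\}$.

To see this, put $u=\alpha'-\alpha$. If $x\neq y$ and $u_xu_y>0$, then $\delta_x/u_x-\delta_y/u_y$ is an elementary relation with mixed signs. Confluence requires
$$\alpha(x)/u_x=\alpha(y)/u_y,\tag{8}$$
which is the stated condition. Conversely, under this condition the line exchanges mass between two regions with fixed internal proportions and leaves the rest unchanged. It is then a tree flat.

### 5.2. A Comparison with Huber and Strassen

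A natural way to combine uncertainty with imprecision is to mix $K$ with a known prior. The capacities of [13] are exactly the models that remain uniform under this operation.

**PROPOSITION 5:** A nonempty compact convex $K\subset\Delta$ is the core of a submodular capacity if and only if $\theta K+(1-\theta)\pi$ is uniform for all $\pi\in\Delta$ and $0<\theta<1$.

**PROOF OF PROPOSITION 5:** If $K$ is the core of $\nu$, the mixture is the core of $\theta\nu+(1-\theta)\pi$, which is uniform.

Conversely, if the mixtures are uniform, $K$ is a polytope. Suppose an edge direction $u$ has $u_xu_y>0$ for some $x\ne y$. Equation (8) cannot hold on the corresponding edge of the mixture for both $\pi=\delta_x$ and $\pi=\delta_y$. So every edge is parallel to a difference of two unit vectors. By Tomizawa's theorem [8, Section 17], a polytope with such edges is the base polytope of a submodular function, here $\nu(S)=\max_{\alpha\in K}\alpha(S)$. □

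The uniform sets form a strictly larger class. For example, the segment joining $(\frac12,\frac12,0)$ to $(0,0,1)$ is uniform, but its direction shows that it is not such a core.

## 6. CONCLUSION

For a stationary target in finitely many cells, the deadline can be ignored under all convex laws exactly when the set of priors is a polytope assembled, face by face, from the problems of de Guenin and Nakai. This gives a criterion for choosing a model of imprecise knowledge. Bounds, ratio constraints and random regions preserve uniform optimality, whereas a small divergence ball or a pair of scenarios can destroy it.

When $K$ is not uniform, Theorem 1 provides some laws for which no plan is uniformly minimax, but other laws may still admit one. In particular, we have not classified the sets that work for purely exponential laws without bounds. Infinite search spaces and targets moving during the search are also outside the scope of these results.

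## APPENDIX A: PASSING BETWEEN THE MODELS

**(a)⇒(b).** Let $\bar p_x$ be the piecewise linear interpolation of $p_x$ at the integers. Let $\varphi$ be a uniformly minimax plan for $\bar p$, without bounds. For any random sequence, Jensen's inequality gives $\mathbb E\,p_x(N_k(x))\ge\bar p_x(\mathbb EN_k(x))$. Its evaluation at deadline $k$ is thus at least $h(\bar p(\varphi_k))$. Equality holds if
$$\mathbb EN_k=\varphi_k,\qquad\lfloor\varphi_k(x)\rfloor\le N_k(x)\le\lceil\varphi_k(x)\rceil\quad\text{for all }x.\tag{9}$$

Fix a horizon $M$. Consider a network in which source $k\le M$ sends one unit to the nodes $(x,k)$. The arc from $(x,k)$ to $(x,k+1)$ has the integer bounds of (9), and the nodes $(x,M+1)$ are merged into a sink. The increments $\varphi_k-\varphi_{k-1}\ge0$ define a feasible flow. By integrality, it is an average of integer flows, each of which is a sequence of $M$ looks.

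So (9) can be met for all $k\le M$. A weak limit of the resulting distributions on the compact space $E^{\mathbb N}$ meets it for all $k$.

**(b)⇒(c).** Apply (b) to the laws $f\mapsto p_x(\varepsilon f)$. Define a plan by $\varphi^\varepsilon_{k\varepsilon}=\varepsilon\,\mathbb EN_k$ and linear interpolation. By Jensen's inequality and optimality, $V(\varphi^\varepsilon_{k\varepsilon})\le V(\varepsilon n)$ for every nonnegative integer vector $n$ of total $k$. Any limit plan as $\varepsilon\downarrow0$ is uniformly minimax.

**(c)⇒(d).** Subtracting $\varphi_1$ gives a problem without bounds, with the functions $\tilde p_x(f)=a_x\exp(-\omega_xf)$, where $a_x=\exp(-\omega_x\varphi_1(x))$. Apply (c) to
$$p^\varepsilon_x(f)=\tilde p_x(f)+(1-a_x)\exp(-f/\varepsilon),$$
and let $\varphi$ be a limit of the plans $\varphi^\varepsilon$ obtained. For any allocation $\psi>0$ of total $t$,
$$h(\tilde p(\varphi^\varepsilon_t))\le h(p^\varepsilon(\varphi^\varepsilon_t))\le h(p^\varepsilon(\psi))\longrightarrow h(\tilde p(\psi)).$$
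For $t>0$, such allocations are dense among those of total $t$. Hence $\varphi$ is uniformly minimax for $\tilde p$. □

## APPENDIX B: PROOF OF PROPOSITION 2

**(i)⇒(ii).** We use induction on the tree. In a de Guenin composition, if $\theta\beta'+(1-\theta)\beta''$ is basic, so are $\beta'$ and $\beta''$.

In a Nakai composition, write a basic point as $\beta=\gamma'+\gamma''$, with, say, $\gamma'(E)\ne0$. The point $\gamma'/\gamma'(E)$ lies in $A$ and vanishes wherever $\beta$ does. It therefore equals $\beta$, which is then a basic point of the first part.

**(ii)⇒(iii).** Let $v$ be elementary with value 1 and support $S$, and let $x\in S$. No nonzero relation is supported in $S\setminus\{x\}$, so some point of $A$ vanishes on this set. Take such a point $\beta$ with minimal support. It is basic, since otherwise one could move along a line until a further coordinate vanished. From $v_x\beta(x)=1$ and $\beta\ge0$ we get $v_x>0$.

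**(iii)⇒(i).** Two published results are used.

- *Conformal decomposition* [19]. Every vector $w$ of a linear subspace is a sum of elementary vectors $v$ of that subspace such that $v_xw_x>0$ whenever $v_x\ne0$.
- *Gurvich's theorem* [10, 14]. Let $\mathcal S$ be a nonempty family of pairwise incomparable nonempty subsets of a finite set. A transversal is a set meeting all members of $\mathcal S$. Suppose every minimal transversal meets every member exactly once. Then $\mathcal S$ is built from families $\{\{x\}\}$ by unions $\mathcal S'\cup\mathcal S''$ and products $\{S'\cup S'':S'\in\mathcal S',S''\in\mathcal S''\}$ of families on disjoint ground sets.

Delete the cells on which $A$ vanishes. This preserves confluence, and $A$ now contains a positive point. Let $\mathcal S$ be the family of supports of the nonnegative elementary relations. Let $v^S$ be the one with support $S$ and value 1.

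Constant vectors are relations, so every relation is a difference of positive relations. By conformal decomposition, the $v^S$ span all relations, and $\mathcal S$ covers all cells. Conformal decomposition and confluence also give, for any relation $w$,
$$m(w)>0\ \Longrightarrow\ \{x:w_x>0\}\text{ contains a member of }\mathcal S.\tag{10}$$

*Common coefficients.* Suppose $v^S_x>v^T_x>0$. The relation $v^S_xv^T-v^T_xv^S$ has positive value, and its positive entries lie in $T\setminus\{x\}$. By (10), this contradicts the minimality of $T$. So there are numbers $\kappa_x>0$ with $v^S_x=\kappa_x$ whenever $x\in S$, and
$$A=A(\mathcal S,\kappa):=\Big\{\beta:\sum_{x\in S}\kappa_x\beta(x)=1\text{ for all }S\in\mathcal S\Big\},$$
where $\beta$ ranges over vectors supported on the ground set of $\mathcal S$.

*Transversals.* Let $T$ be a minimal transversal. For each $x\in T$ there is $S_x\in\mathcal S$ with $S_x\cap T=\{x\}$. For $S\in\mathcal S$, the relation $\sum_{x\in S\cap T}v^{S_x}-v^S$ vanishes on $T$ and has value $|S\cap T|-1$. By (10), this value cannot be positive. So $|S\cap T|=1$, and Gurvich's theorem applies.

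*Building the tree.* Put $A'=A(\mathcal S',\kappa)$ and $A''=A(\mathcal S'',\kappa)$. For a union, $A(\mathcal S,\kappa)=A'+A''$. For a product, the weighted sums over $\mathcal S'$ must share a value $\tau$, and those over $\mathcal S''$ the value $1-\tau$. Hence $A(\mathcal S,\kappa)=\operatorname{aff}(A'\cup A'')$. By induction, each of these spaces contains a point that is positive on its ground set.

We finally show by induction that such a space is a tree flat whenever it lies in $\{\beta(E)=1\}$. For one cell it is $\{\delta_x\}$. For a product, $A'$ and $A''$ also lie in $\{\beta(E)=1\}$, and we obtain a Nakai composition. For a union, the mass must be constant on $A'$ and on $A''$, with positive values $\theta$ and $1-\theta$. The induction applies to $A(\mathcal S',\theta\kappa)$ and $A(\mathcal S'',(1-\theta)\kappa)$, and we obtain a de Guenin composition. □
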